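# Reproducible Credible Sets from Bagged Posteriors, for Models of Any Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two analysts who fit the same misspecified Bayesian models to independent datasets can report credible sets with nothing in common. Bagging the posterior ("BayesBag") was proposed to prevent this, but existing theory concerns a fixed finite list of models or a parameter with a Gaussian limit. We prove that BayesBag prevents such contradictions for model spaces of any size and structure. Suppose likelihood ratios are bounded and the bootstrap size is $M=o(N/\log N)$. Then any two bagged credible sets of fixed level above 50%, computed from independent datasets of size $N$, intersect with probability tending to one. The bound is finite-sample and extends to several replications. It does not depend on the prior, the data distribution, the number of models, or their dimensions. It applies even when the two bagged posteriors are asymptotically mutually singular and no model is covered with nonvanishing probability. The condition on $M$ is optimal up to the logarithm. For finitely many tied models and $r$ replications, we also find the exact threshold, $M=N/(r-1)$, above which overlap can fail completely.

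## 1 Introduction

A credible set is meant to contain the explanations that remain plausible after seeing the data. If a study is repeated and the two credible sets are disjoint, then every explanation has been ruled out by at least one of the studies. Under misspecification, the usual posterior produces such contradictions routinely. When several wrong models fit about equally well, it puts nearly all its mass on one of them, and which one changes from dataset to dataset (Yang and Zhu, 2018; Huggins and Miller, 2023).

*BayesBag* (Waddell et al., 2002; Douady et al., 2003; Bühlmann, 2014) addresses this by averaging over bootstrap datasets. Let $\Theta$ be the disjoint union of the parameter spaces of all candidate models, and let $\Pi(\cdot\mid x)$ be the posterior on $\Theta$ given $x=(x_1,\dots,x_N)$. The *bagged posterior* is
$$
\Pi^*(\cdot\mid x):=N^{-M}\sum_{n_1,\dots,n_M=1}^N\Pi(\cdot\mid x_{n_1},\dots,x_{n_M}).
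$$
Huggins and Miller (2023) derived the limit law of the bagged probability of one model in a fixed finite list, and they recommended $M=N^{0.95}$ as a default. Their phylogenetic experiments test something stronger. There the model space is enormous, and reproducibility is measured by whether the 99% credible sets of trees from two halves of the data overlap. This raises the basic question about the method: *must bagged credible sets from independent datasets intersect, and for which $M$?*

Our contributions are:

1. We show that, for bounded likelihood ratios and $M=o(N/\log N)$, bagged posteriors from independent datasets can be coupled to return the same draw with probability tending to one. The bound contains no measure of model complexity.
2. We deduce that arbitrary credible sets from $r$ replications share a point with probability tending to one, provided their error levels sum to less than one. This extends to many unbounded likelihoods.
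3. We determine the limits of the guarantee. In particular, taking $M$ larger than $N/(r-1)$ by any constant factor can make contradiction almost certain.

Section 2 summarizes the results and earlier work. Section 3 states the theorems, and Section 4 checks their hypotheses in examples. Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Summary of results

### 2.1 Theory

Let $X^1$ and $X^2$ be independent datasets, each of $N$ i.i.d. observations from an arbitrary distribution $P$. Let $S_1$ and $S_2$ be any data-dependent sets with $\Pi^*(S_i\mid X^i)\ge 1-\alpha$, for a fixed $\alpha<1/2$. Theorem 3.2 gives
$$
\Pr(S_1\cap S_2=\emptyset)=O\{\varepsilon\log(1/\varepsilon)\}\quad\text{as }\varepsilon\to0,\qquad \varepsilon\asymp\frac{\Lambda M\log N}{N},
$$
where $\Lambda$ bounds the factor by which one observation can change a posterior odds.

One might expect the reason to be that the two bagged posteriors are close, or that both sets cover a pseudo-true model. Proposition 3.5 shows that both explanations can fail as soon as $M/\sqrt N\to\infty$, which is the regime studied by Huggins and Miller (2023). The common point must be allowed to depend on both datasets.

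We find it by letting the sampling error in each dataset serve as the bootstrap noise for the other. If $\hat P^1$ and $\hat P^2$ are empirical measures from the two datasets, then
$$
\hat P^1+\hat P^2-P
$$
has conditional mean $\hat P^1$ given $X^1$, and conditional mean $\hat P^2$ given $X^2$. "Resampling" from it therefore reproduces both bagged posteriors at once. However, it is a signed measure, and a product of $M$ such measures can have total variation norm $3^M$. The main technical result, Proposition A.1, shows that almost all of the negative mass cancels after integration against a posterior, however complicated the model is.

### 2.2 Methodology

The results give a justification of $M=N^{0.95}$ that does not depend on the size of the model space. They also give $N/M$ an operational meaning: it is roughly the number of other replications with which an analysis will be jointly consistent. For finitely many tied models this is asymptotically exact (Theorem 3.4). In general it holds up to a factor of order $\Lambda\log N$.

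### 2.3 Related work

The closest work is that of Huggins and Miller (2023, 2024). The second paper introduces the *overlap criterion*: sets of levels $1-\alpha$ and $1-\alpha'$ from independent datasets should intersect with probability at least $(1-\alpha)(1-\alpha')$. It verifies the criterion for central intervals of a linear functional, in Gaussian location models and regular parametric models, and finds that $M\le 2N$ suffices in fixed dimension. We treat all credible sets without a Gaussian limit, and we show that $M=2N$ does not suffice for model selection. Wang, Fong and Frazier (2026) prove conservative coverage of scalar contrasts for bagged martingale posteriors.

Bagging is also known to give stability under deletion of one observation (Soloff et al., 2024; Adrian et al., 2024). For independent datasets, Sun and Melikechi (2026) prove concentration of each feature's bagged selection frequency. This gives reproducible selections when the population frequencies are separated from the selection threshold. Concentration for fixed events does not control a credible set, which is chosen using the data.

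Posterior sampling with bounded likelihood ratios is differentially private (Dimitrakakis et al., 2014; Wang, Fienberg and Smola, 2015). Private algorithms can be made *replicable*, so that their output laws on independent samples are close in total variation, at a roughly quadratic cost in sample size (Bun et al., 2023; see also Kalavasis et al., 2023). In our notation that route needs $M\ll\sqrt N$. Our coupling may depend on all the datasets. This weaker requirement still rules out contradictions, and it has nearly linear cost.

Which systems of beliefs can arise from independent signals about a common state is studied by Gutmann et al. (1991) and He et al. (2021). The two-model case of Theorem 3.4(1) with $r=2$ and $M=N$ corresponds to the uniform-belief example in the latter paper. Controlling an $L^1$ norm through a weighted $L^q$ inequality is the change-of-density idea of Maurey (1974). To our knowledge, the inequality proved here and the construction of its weights are new. The example in Theorem 3.4(2) is a version of the random energy model (Derrida, 1981).

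## 3 Theory and methodology

### 3.1 Finite-sample analysis

Let $\Pi_0$ be a prior on $\Theta$. Let $p_\theta(x)>0$ be a jointly measurable likelihood on $\Theta\times\mathbb X$ with finite marginal likelihoods. A set of models is a subset of $\Theta$, so our statements cover model selection and parameter inference together. The only substantive assumption is that, for some $\Lambda<\infty$,
$$
\frac{p_\theta(x)\,p_{\theta'}(x')}{p_{\theta'}(x)\,p_\theta(x')}\le\Lambda\qquad\text{for all }\theta,\theta'\in\Theta\text{ and }x,x'\in\mathbb X. \tag{1}
$$
If every likelihood ratio is at most $R$, then (1) holds with $\Lambda=R^2$. For integers $N\ge2$, $M\ge1$ and $r\ge2$, define
$$
\varepsilon:=5000\,r\Lambda\,\frac{M\log N}{N}.
$$

**Coupling independent replications.** The first result says that independent analyses can be made to produce identical posterior draws.

**Theorem 3.1.** *Assume (1), let $P$ be any distribution on $\mathbb X$, and let $B\ge1$ be an integer. There exist random elements $X^i\in\mathbb X^N$ and $\vartheta^i=(\vartheta^i_1,\dots,\vartheta^i_B)\in\Theta^B$, for $i=1,\dots,r$, such that*

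1. *$X^1,\dots,X^r$ are independent, each with law $P^{\otimes N}$;*
2. *for each $i$, given $X^i$, the draws $\vartheta^i_1,\dots,\vartheta^i_B$ are i.i.d. from $\Pi^*(\cdot\mid X^i)$;*
3. *$\Pr(\vartheta^1=\dots=\vartheta^r)\ge1-B\varepsilon$.*

The proof, in Appendix A.1, uses only that one observation changes the posterior density by a factor of at most $\Lambda$. It therefore applies equally to Gibbs posteriors with bounded loss and to any $(\log\Lambda)$-differentially private algorithm. The coupling depends on $P$, but the analysts never need to construct it.

**Overlap of credible sets.** A *$(1-\alpha)$ credible set* is any rule $x\mapsto S(x)\subseteq\Theta$ with measurable graph such that $\Pi^*(S(x)\mid x)\ge1-\alpha$ for all $x$. Different analysts may use different rules. Probabilities of nonmeasurable events are understood as outer probabilities.

**Theorem 3.2.** *Assume (1). Let $X^1,\dots,X^r$ be independent with law $P^{\otimes N}$, and let $S_i=S_i(X^i)$ be a $(1-\alpha_i)$ credible set.*

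1. *We have $\Pr(S_1\cap\dots\cap S_r=\emptyset)\le\alpha_1+\dots+\alpha_r+\varepsilon$.*
2. *If $\gamma:=1-\sum_i\alpha_i>0$ and $\varepsilon<1$, then*
$$
\Pr(S_1\cap\dots\cap S_r=\emptyset)\le\varepsilon\Big\{r+1+\frac{r^2}{2\gamma^2}\log\frac1\varepsilon\Big\}.
$$

The proof is in Appendix A.2. For fixed $\Lambda$, $r$ and $\gamma$, the probability of a contradiction tends to zero whenever $M=o(N/\log N)$. The models, the prior, $P$ and the rules $S_i$ may all change arbitrarily with $N$. In particular, for fixed positive levels with $\alpha_1+\alpha_2<1$, the overlap criterion holds for all credible sets once $N$ is large.

The condition $\gamma>0$ cannot be relaxed. Take $r$ equally probable models with identical likelihoods, and let $S_i$ omit only model $i$. Then $\alpha_i=1/r$ and the intersection is always empty.

**Extension to unbounded likelihood ratios.** Condition (1) is needed only where the data and the posterior lie.

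**Corollary 3.3.** *Suppose (1) holds on measurable sets $\mathbb X_0\subseteq\mathbb X$ and $\Theta_0\subseteq\Theta$ with $P(\mathbb X_0)>0$ and $\Pi_0(\Theta_0)>0$. Then Theorems 3.1 and 3.2 hold with $\varepsilon$ replaced by*
$$
\varepsilon+rN\,P(\mathbb X_0^c)+r\,\mathbb E\{\Pi^*(\Theta_0^c\mid X^1)\}.
$$

The proof is in Appendix A.3.

### 3.2 Choice of the bootstrap dataset size

In the basic setting of Huggins and Miller (2023), with finitely many equally good models, the critical value of $M/N$ can be found exactly.

**Theorem 3.4.** *Fix $P$ and $K<\infty$ models, each consisting of one distribution and having positive prior probability. Assume that*

(i) *the log-likelihood ratio of any two distinct models has mean zero and finite, positive variance under $P$;*

(ii) *$M\to\infty$ and $M/N\to c\in[0,\infty)$.*

*Then the following hold.*

1. *If $c\le1/(r-1)$, then any $(1-\alpha_i)$ credible sets satisfy*
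$$\limsup_{N\to\infty}\Pr(S_1\cap\dots\cap S_r=\emptyset)\le\alpha_1+\dots+\alpha_r.$$
2. *If $c>1/(r-1)$, then for any $\alpha,\delta\in(0,1)$ and $\Lambda>1$ there is such a problem, satisfying (1), in which the smallest $(1-\alpha)$ credible sets, with ties broken at random, satisfy*
$$\liminf_{N\to\infty}\Pr(S_1\cap\dots\cap S_r=\emptyset)\ge1-\delta.$$

The proof is in Appendix A.4. Thus the classical choice $M=N$ is exactly the largest that guarantees overlap of two replications however many models there are.

For the probability of contradiction to *vanish*, no $c>0$ is small enough. With $K=r=2$, the bagged probability of the first model converges in law to $\Phi(\sqrt c\,W)$, where $W\sim\mathcal N(0,1)$. For $\alpha<1/2$, the smallest credible sets are then disjoint with limiting probability $2\Phi(\Phi^{-1}(\alpha)/\sqrt c)^2>0$. Hence the condition $M=o(N/\log N)$ is optimal up to the logarithm.

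Resampling is essential, and merely discounting the data does not work. In the example for part 2, raise the likelihood to the power $M/N$, with $M/\sqrt N\to\infty$. By the central limit theorem, the posterior concentrates on one uniformly distributed model. The smallest credible sets from two datasets then intersect with limiting probability $1/K$.

### 3.3 Limits of the guarantee

**Proposition 3.5.**

1. *Suppose $M\le N$ and $M/\sqrt N\to\infty$. There are problems with $\Lambda=9$, and sets $S=S(X^1)$, such that*
$$
\Pi^*(S\mid X^1)\xrightarrow{P}1,\qquad \Pi^*(S\mid X^2)\xrightarrow{P}0,\qquad \sup_{\theta\in\Theta}\Pr(\theta\in S)\to0.
$$
2. *For every $N\ge2$ there is a problem with $\Lambda=N^8$ in which, for every $M$, some $(1-1/N)$ credible sets satisfy $\Pr(S_1\cap S_2\neq\emptyset)\le1/N$.*

The proof is in Appendix A.5. By part 1, overlap cannot be upgraded to closeness in total variation or to coverage of a fixed model. By part 2, the factor $\Lambda$ in $\varepsilon$ cannot be replaced by any subpolynomial function of $\Lambda$.

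## 4 Applications

In each example below, fix $r$ and levels with $\sum_i\alpha_i<1$, and take $M=\lfloor N^a\rfloor$ with $0<a<1$. Then $\Pr(S_1\cap\dots\cap S_r=\emptyset)\to0$, uniformly over priors and over the rules used to form the sets.

**Feature selection for binary regression.** Let $p_\theta(y\mid z)=\{1+e^{-y\eta_\theta(z)}\}^{-1}$ for $y=\pm1$, where $|\eta_\theta|\le A$. Then (1) holds with $\Lambda=e^{2A}$. The number of covariates, their distribution, and the number of selected features are unrestricted. The functions $\eta_\theta$ may also be trees or neural networks of any size with bounded output.

**Gaussian regression and mixtures.** Let $p_\theta(y\mid z)$ be the $\mathcal N(\eta_\theta(z),1)$ density with $|\eta_\theta|\le A$, and suppose the true response is sub-Gaussian. Take $\mathbb X_0=\{|y|\le C\sqrt{\log N}\}$ with $C$ large enough that $NP(\mathbb X_0^c)\to0$. Log-likelihood ratios are at most $2A|y|+A^2/2$. So Corollary 3.3 applies with $\Theta_0=\Theta$ and
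$$\Lambda=\exp(4AC\sqrt{\log N}+A^2)=N^{o(1)}.$$
The same bound holds for mixtures of $\mathcal N(\mu,1)$ densities with $|\mu|\le A$, with any prior on the mixing distribution. Identifiability and regularity are not needed.

**Phylogenetic tree reconstruction.** If every site pattern has probability at least $p_{\min}$ under every tree and parameter value, then $\Lambda\le p_{\min}^{-2}$. For a fixed set of species this holds whenever the parameters range over a compact set on which the pattern probabilities are positive and continuous. Any pattern of ties among the trees is allowed.

## 5 Discussion

With a slightly sublinear bootstrap size, bagging makes independent Bayesian analyses mutually consistent, regardless of the complexity of the models and of how wrong they are. The guarantee is about agreement between replications; it does not say that the shared model is correct.

There are three main limitations. First, the constant in $\varepsilon$ is not optimized, and the bound is not numerically useful at typical sample sizes. It also concerns the exact bagged posterior, so the mass of a set built from a Monte Carlo approximation should be checked on fresh bootstrap datasets. Second, $\Lambda$ is a worst-case quantity. It can grow exponentially with the number of species in a phylogeny, and Corollary 3.3 need not cover regression with heavy-tailed data. Third, we do not know whether the factor $\log N$ can be removed. Settling this, and treating dependent observations, are natural next steps.

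## References

Adrian, M., Soloff, J. A. and Willett, R. (2024). Stabilizing black-box model selection with the inflated argmax. arXiv:2410.18268.

Bickel, P. J. and Freedman, D. A. (1981). Some asymptotic theory for the bootstrap. *Ann. Statist.* 9, 1196–1217.

Bühlmann, P. (2014). Discussion of Big Bayes Stories and BayesBag. *Statist. Sci.* 29, 91–94.

Bun, M., Gaboardi, M., Hopkins, M., Impagliazzo, R., Lei, R., Pitassi, T., Sivakumar, S. and Sorrell, J. (2023). Stability is stable: connections between replicability, privacy, and adaptive generalization. arXiv:2303.12921.

Derrida, B. (1981). Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B* 24, 2613–2626.

Dimitrakakis, C., Nelson, B., Mitrokotsa, A. and Rubinstein, B. (2014). Robust and private Bayesian inference. *Algorithmic Learning Theory*.

Douady, C. J., Delsuc, F., Boucher, Y., Doolittle, W. F. and Douzery, E. J. P. (2003). Comparison of Bayesian and maximum likelihood bootstrap measures of phylogenetic reliability. *Mol. Biol. Evol.* 20, 248–254.

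Gutmann, S., Kemperman, J. H. B., Reeds, J. A. and Shepp, L. A. (1991). Existence of probability measures with given marginals. *Ann. Probab.* 19, 1781–1797.

He, K., Sandomirskiy, F. and Tamuz, O. (2021). Private private information. arXiv:2112.14356.

Huggins, J. H. and Miller, J. W. (2023). Reproducible model selection using bagged posteriors. *Bayesian Anal.* 18, 79–104. arXiv:2007.14845.

Huggins, J. H. and Miller, J. W. (2024). Reproducible parameter inference using bagged posteriors. *Electron. J. Stat.* 18. arXiv:2311.02019.

Kalavasis, A., Karbasi, A., Moran, S. and Velegkas, G. (2023). Statistical indistinguishability of learning algorithms. arXiv:2305.14311.

Maurey, B. (1974). Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. *Astérisque* 11.

Soloff, J. A., Barber, R. F. and Willett, R. (2024). Bagging provides assumption-free stability. *J. Mach. Learn. Res.* 25.

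Sun, Q. and Melikechi, O. (2026). Reproducibility in feature selection: fundamental limits and how bagging helps. arXiv:2612.31638.

Waddell, P. J., Kishino, H. and Ota, R. (2002). Very fast algorithms for evaluating the stability of ML and Bayesian phylogenetic trees from sequence data. *Genome Informatics* 13, 82–92.

Wang, H., Fong, E. and Frazier, D. T. (2026). Bagged martingale posteriors: calibrated uncertainty quantification for predictive resampling. arXiv:2609.30622.

Wang, Y.-X., Fienberg, S. E. and Smola, A. (2015). Privacy for free: posterior sampling and stochastic gradient Monte Carlo. *ICML*.

Yang, Z. and Zhu, T. (2018). Bayesian selection of misspecified models is overconfident and may cause spurious posterior probabilities for phylogenetic trees. *PNAS* 115, 1854–1859.

## Appendix A: Proofs

We write $Ph=\int h\,dP$, and $F^+$ and $F^-$ for the positive and negative parts of $F$.

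### A.1 Proof of Theorem 3.1

We begin with the operator on which the proof rests. For an integer $m\ge1$ and a bounded function $h$ on $\mathbb X$, define a function on $\mathbb X^{rm}$ by
$$
(T_mh)(z):=Ph+\frac1m\sum_{l=1}^{rm}\{h(z_l)-Ph\}.
$$
If $z$ consists of $r$ samples of size $m$ with empirical measures $\hat P^1,\dots,\hat P^r$, then $T_m$ integrates $h$ against $\sum_i\hat P^i-(r-1)P$. This signed measure has total mass one.

Given $m_1,\dots,m_J$, let $\mathbf T=T_{m_1}\otimes\dots\otimes T_{m_J}$ act on functions on $\mathbb X^J$, one coordinate at a time. Expectations of functions on powers of $\mathbb X$ are taken under the product of copies of $P$. In particular, $\mathbb E\,\mathbf Tf=\mathbb Ef$. The next result is proved in Appendix A.6.

**Proposition A.1.** *Let $q\ge10$ be an even integer and let $\beta=2^{1-q}$. Let $f:\mathbb X^J\to(0,\infty)$ be measurable, with $f(y)\le\Lambda_jf(y')$ whenever $y$ and $y'$ differ only in coordinate $j$, where $\Lambda_j\ge1$. If $m_j\ge1024\,rq\Lambda_j$ for all $j$, then*
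$$
\mathbb E(\mathbf Tf)^-\le\tfrac12\{(1+\beta)^{2J}-1\}\,\mathbb Ef.
$$

*Proof of Theorem 3.1.* If $B\varepsilon\ge1$, any coupling will do, so assume $B\varepsilon<1$. Put $\bar M=BM$. Then $N>10^4\log N$, so $N>2^{12}$. Also $\Lambda\bar M/N<10^{-3}$. Let $q$ be the least even integer with $q\ge10+2\log_2N$. Then $q\le3\log_2N$.

*Step 1: one kernel for all $B$ draws.* The posterior density with respect to $\Pi_0$, given $y\in\mathbb X^M$, is
$$
\Big\{\int\prod_{l=1}^M\frac{p_{\theta'}(y_l)}{p_\theta(y_l)}\,\Pi_0(d\theta')\Big\}^{-1}.
$$
By (1), changing one $y_l$ changes it by a factor of at most $\Lambda$.

For $y\in\mathbb X^{\bar M}$ and $\theta\in\Theta^B$, split $y$ into $B$ consecutive datasets of size $M$, and let $\pi_\theta(y)$ be the product of the $B$ posterior densities. This is a probability density with respect to $\mu:=\Pi_0^{\otimes B}$, and it has the same ratio bound in each coordinate. If $I_1,\dots,I_{\bar M}$ are i.i.d. uniform on $\{1,\dots,N\}$, then $\Pi^*(\cdot\mid x)^{\otimes B}$ has density $\mathbb E\,\pi_\theta(x_{I_1},\dots,x_{I_{\bar M}})$.

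*Step 2: the bootstrap as sampling from disjoint groups.* Let $\mathcal P$ be the partition of $\{1,\dots,\bar M\}$ into blocks on which $I_l$ takes the same value. Order the blocks by their least elements, and call their sizes $k_1,\dots,k_J$. Given $\mathcal P$, the $J$ values form a uniformly random sequence of distinct indices.

Let $f_\theta(y_1,\dots,y_J)$ be $\pi_\theta$ evaluated at the vector equal to $y_j$ on block $j$. It has ratio bound $\Lambda_j=\Lambda^{k_j}$ in coordinate $j$. Set $m_j=\lceil1024\,rq\Lambda^{k_j}\rceil$, and call $\mathcal P$ *good* if $\sum_jm_j\le N$.

With $C\sim\mathrm{Binomial}(\bar M,1/N)$,
$$
\mathbb E\sum_j\Lambda^{k_j}=N\,\mathbb E\{\Lambda^C\mathbf 1(C\ge1)\}\le N\,\mathbb E(C\Lambda^C)=\Lambda\bar M\Big(1+\frac{\Lambda-1}{N}\Big)^{\bar M-1}.
$$
Markov's inequality therefore gives
$$
\Pr(\mathcal P\text{ is not good})\le1025\,rq\,\frac{\Lambda\bar M}{N}\,e^{\Lambda\bar M/N}\le0.9\,B\varepsilon. \tag{2}
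$$

Draw a uniform random permutation $\sigma$ of $\{1,\dots,N\}$. Cut an initial segment of it into consecutive groups $G_1,\dots,G_J$, of sizes $m_j$ if $\mathcal P$ is good and of size one otherwise. Take $\mathcal P,\sigma,X^1,\dots,X^r$ independent, with $X^i\sim P^{\otimes N}$, and write $\omega=(\mathcal P,\sigma)$.

Let $\hat P^i_j$ be the empirical measure of $(X^i_n:n\in G_j)$, and define
$$
\bar f^{\,i}_\theta:=\int f_\theta\,d(\hat P^i_1\otimes\dots\otimes\hat P^i_J).
$$
After averaging over $\sigma$, one uniform choice from each group is a uniformly random sequence of distinct indices. Hence $\mathbb E(\bar f^{\,i}_\theta\mid X^i)$ is the density of $\Pi^*(\cdot\mid X^i)^{\otimes B}$.

So part 2 of the theorem holds if $\vartheta^i$ has density $\bar f^{\,i}$ given $(X^i,\omega)$. When $\mathcal P$ is not good, draw the $\vartheta^i$ independently from these densities.

*Step 3: a common draw.* Condition on an $\omega$ for which $\mathcal P$ is good. Let $F_\theta$ be $\mathbf Tf_\theta$ evaluated at the data, where the $j$th argument consists of the $rm_j$ observations $X^i_n$ with $n\in G_j$ and $i\le r$. That is,
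$$
F_\theta=\int f_\theta\;d\bigotimes_{j=1}^J\Big\{\sum_{i=1}^r\hat P^i_j-(r-1)P\Big\}.
$$
By Fubini's theorem, $\int F_\theta\,\mu(d\theta)=1$. The groups are disjoint, so given $X^i$ the $J$ signed measures are independent, with means $\hat P^i_j$. Therefore
$$
\mathbb E(F_\theta\mid X^i)=\bar f^{\,i}_\theta\qquad(i=1,\dots,r). \tag{3}
$$

Let $\zeta=\int F^-_\theta\,\mu(d\theta)$. Apply Proposition A.1 for each $\theta$ and integrate. Since $J\le N$, we have $2J\beta\le1/(256N)$, and so
$$
\mathbb E\zeta\le\tfrac12\{(1+\beta)^{2J}-1\}\le1/N.
$$

The function $H_\theta=F^+_\theta/(1+\zeta)$ is a probability density, and $\int|H-F|\,d\mu=2\zeta$. Given all the data, draw $\vartheta$ from $H$. Given only $X^i$, it has density $\bar H^i=\mathbb E(H\mid X^i)$. By (3) and Jensen's inequality,
$$
\tfrac12\,\mathbb E\int|\bar H^i-\bar f^{\,i}|\,d\mu\le\mathbb E\zeta\le1/N.
$$

Set $\vartheta^i=\vartheta$ with probability $\min(1,\bar f^{\,i}_\vartheta/\bar H^i_\vartheta)$. Otherwise, draw $\vartheta^i$ from the density proportional to $(\bar f^{\,i}-\bar H^i)^+$. Then $\vartheta^i$ has density $\bar f^{\,i}$ given $X^i$, and $\Pr(\vartheta^i\ne\vartheta)\le1/N$.

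Combining this with (2), the $\vartheta^i$ fail to coincide with probability at most $0.9B\varepsilon+r/N\le B\varepsilon$. ∎

### A.2 Proof of Theorem 3.2

Use the coupling of Theorem 3.1. Let $\phi_i$ be the fraction of $\vartheta^i_1,\dots,\vartheta^i_B$ lying outside $S_i$. Given $X^i$, this is an average of $B$ i.i.d. Bernoulli variables with mean at most $\alpha_i$.

If $\vartheta^1=\dots=\vartheta^r$ and $\bigcap_iS_i=\emptyset$, then every draw misses some set, so $\sum_i\phi_i\ge1$. Taking $B=1$ and using Markov's inequality proves part 1.

For part 2, $\sum_i\phi_i\ge1$ implies $\phi_i\ge\alpha_i+\gamma/r$ for some $i$. By Hoeffding's inequality,
$$
\Pr\Big(\bigcap_iS_i=\emptyset\Big)\le B\varepsilon+r\exp(-2B\gamma^2/r^2).
$$
Now take $B=\lceil r^2\log(1/\varepsilon)/(2\gamma^2)\rceil$. ∎

### A.3 Proof of Corollary 3.3

Let $\tilde\Pi^*$ be the bagged posterior for the prior $\Pi_0(\cdot\mid\Theta_0)$. Let $E$ be the event that all $rN$ observations lie in $\mathbb X_0$, so $\Pr(E^c)\le rNP(\mathbb X_0^c)$.

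Given $E$, the observations are i.i.d. from $P(\cdot\mid\mathbb X_0)$, and we use the coupling of Theorem 3.1 for the restricted problem. On $E^c$, draw each $\vartheta^i$ separately from $\tilde\Pi^*(\cdot\mid X^i)^{\otimes B}$. In both cases this is the law of $\vartheta^i$ given $X^i$.

Conditioning a distribution on $\Theta_0$ moves it, in total variation, by its mass on $\Theta_0^c$. By convexity, $\tilde\Pi^*(\cdot\mid x)$ is within $\Pi^*(\Theta_0^c\mid x)$ of $\Pi^*(\cdot\mid x)$. Their $B$-fold products are within $B$ times that distance.

Correcting each $\vartheta^i$ as at the end of Appendix A.1 gives it the required law. This changes it with probability at most $B\,\mathbb E\,\Pi^*(\Theta_0^c\mid X^1)$. So Theorem 3.1 holds with the stated error, and Theorem 3.2 follows as before. ∎

### A.4 Proof of Theorem 3.4

Label the models $1,\dots,K$. Let $Y_n\in\mathbb R^K$ have entries $\log\{p_k(X_n)/p_1(X_n)\}$, and put $\Sigma=\operatorname{Cov}(Y_1)$ and $W_N=N^{-1/2}\sum_nY_n$. For $Z\sim\mathcal N(0,\Sigma)$, let $g(w)$ be the law of $\arg\max_k(w_k+Z_k)$.

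By (i), each difference $Z_l-Z_k$ with $l\neq k$ is nondegenerate. So $g_k(w)$ is the continuous joint distribution function of $(Z_l-Z_k)_{l\ne k}$, evaluated at $(w_k-w_l)_{l\ne k}$. By Pólya's theorem, whenever $Z_N\Rightarrow Z$, the law of $\arg\max(w+Z_N)$ converges to $g(w)$ uniformly in $w$.

A posterior draw can be generated by maximizing the sum of the log prior, the log-likelihood and i.i.d. standard Gumbel variables. After dividing by $\sqrt M$, a bagged draw therefore maximizes
$$
\sqrt{M/N}\,W_N+M^{-1/2}\sum_{l=1}^M(Y^*_l-\bar Y_N)+O_P(M^{-1/2}).
$$
For i.i.d. vectors with finite covariance $\Sigma$, the conditional law of the middle term converges almost surely to $\mathcal N(0,\Sigma)$ as $M,N\to\infty$ (Bickel and Freedman, 1981, Theorem 2.2). Thus, as in Huggins and Miller (2023),
$$
\Pi^*(\cdot\mid X)=g(\sqrt c\,W_N)+o_P(1). \tag{4}
$$

*Part 1.* Compute $W^i_N$ from $X^i$, take $Z$ independent of the data, and let
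$$
\kappa=\arg\max\Big\{\sqrt c\sum_{i=1}^rW^i_N+\sqrt{1-(r-1)c}\;Z\Big\},
$$
with ties broken by index. The terms other than $\sqrt c\,W^i_N$ are independent of $X^i$, and their sum converges in law to $\mathcal N(0,\Sigma)$. So, given $X^i$, the law of $\kappa$ is $g(\sqrt c\,W^i_N)+o(1)$. By (4), $\Pr(\kappa\notin S_i)\le\alpha_i+o(1)$. A union bound finishes the proof.

*Part 2.* Let $P$ be uniform on $\{\pm1\}^K$, let the prior be uniform, and let $p_k(x)=2^{-K}e^{\tau x_k}/\cosh\tau$ with $\tau=\frac14\log\Lambda$. Then (1) and (i) hold.

Let $W$ and $Z$ be independent $\mathcal N(0,I_K)$ vectors, and put $V=(\sqrt c\,W+Z)/\sqrt{1+c}$ and $\kappa=\arg\max V$. A maximizer is unchanged by common shifts and positive scaling. So by (4), the bagged posterior converges in law to $G$, the conditional law of $\kappa$ given $W$.

Put $\rho=\sqrt{c/(1+c)}$. Since $c>1/(r-1)$, we have $\rho^2>1/r$. Choose $a,b>0$ with $1/r<b<a^2<\rho^2$, and set $s=K^{1-b}$.

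We can write $W=\rho V+\sqrt{1-\rho^2}\,V'$ with $V'$ standard normal and independent of $V$. Hence $W_\kappa/\sqrt{2\log K}\to\rho$ in probability as $K\to\infty$. The set $A=\{k:W_k>a\sqrt{2\log K}\}$ therefore satisfies
$$
\mathbb E\,G(A)=\Pr(\kappa\in A)\to1,\qquad \mathbb E|A|\le K^{1-a^2}=o(s).
$$
So, with probability $1-\eta_K$ where $\eta_K\to0$, the $\lfloor s\rfloor$ largest entries of $G$ sum to more than $1-\alpha$. This condition on $G$ is open, so the portmanteau theorem gives $\limsup_N\Pr(|S_i|>s)\le\eta_K$.

By symmetry among the models, $\Pr(k\in S_i,\ |S_i|\le s)\le s/K$ for each $k$. Since the datasets are independent,
$$
\limsup_N\Pr\Big(\bigcap_iS_i\neq\emptyset\Big)\le r\eta_K+K(s/K)^r=r\eta_K+K^{1-rb}.
$$
This is less than $\delta$ for large $K$. ∎

### A.5 Proof of Proposition 3.5

*Part 1.* Let $D=N^3$, and let $P$ be uniform on pairs $(z,y)\in\{1,\dots,D\}\times\{\pm1\}$. Put a uniform prior on $\Theta=\{\pm1\}^D$, and let $p_\theta(z,y)=(1+y\theta_z/2)/(2D)$. Likelihood ratios are at most 3, so (1) holds with $\Lambda=9$.

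Write $X^1=((z_n,y_n))_{n\le N}$, and define
$$
V(\theta)=\sum_ny_n\theta_{z_n},\qquad S=\{\theta:V(\theta)\ge M/8\}.
$$
For fixed $\theta$, $V(\theta)$ is a sum of $N$ independent uniform signs. Hence $\Pr(\theta\in S)\le64N/M^2\to0$. Since $X^2$ is independent of $S$, also $\mathbb E\,\Pi^*(S\mid X^2)\le64N/M^2$.

With probability at least $1-1/N$, the $z_n$ are distinct. In that case, consider a bootstrap dataset containing observation $n$ exactly $C_n$ times. Under its posterior, the signs $y_n\theta_{z_n}$ are independent, with means
$$\frac{3^{C_n}-1}{3^{C_n}+1}\ge\tfrac12\mathbf 1(C_n\ge1).$$
So $V$ has posterior mean at least $J/2$ and variance at most $N$, where $J=\#\{n:C_n\ge1\}$.

Since $M\le N$, we have $\mathbb EJ\ge N(1-e^{-M/N})\ge(1-e^{-1})M$. The Efron–Stein inequality gives $\operatorname{Var}J\le M$. By Chebyshev's inequality,
$$
\Pi^*(S^c\mid X^1)\le\Pr(J<M/2)+64N/M^2\to0.
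$$

*Part 2.* Let $\mathbb X=\Theta=\{1,\dots,N^3\}$, with $P$ and the prior uniform. Let $p_\theta(x)$ be proportional to $N^4$ if $x=\theta$ and to 1 otherwise. Then (1) holds with $\Lambda=N^8$.

Let $S(x)$ be the set of observed values. For every bootstrap dataset, $S(x)$ has unnormalized posterior weight at least $N^4$, and its complement has weight at most $N^3$. So $S$ is a $(1-1/N)$ credible set. Two independent datasets share a value with probability at most $N^2/N^3$. ∎

### A.6 Proof of Proposition A.1

We may assume that $\mathbb X$ is finite and that $P$ charges every point. Indeed, $f$ is the $L^1$ limit of its conditional expectations on products of finite partitions of $\mathbb X$. These satisfy the same ratio bounds, and $\mathbf T$ is bounded on $L^1$.

We first treat one coordinate.

**Lemma A.2.** *Let $L\ge1$, $m\ge256\,rqL$ and $T=T_m$. Suppose $0<w\le L\,Pw$, and set $w'=\max(Tw,\frac12Pw)$. Then $\mathbb Ew'\le(1+\beta)Pw$, and for every $h:\mathbb X\to\mathbb R$,*
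$$
\mathbb E\{(Th)^q\,(w')^{1-q}\}\le(1+\beta)\,P(h^qw^{1-q}).
$$

*Proof.* The second claim is trivial for $h=0$. By homogeneity, and since $q$ is even, we may assume $Pw=1$, $P(h^qw^{1-q})=1$ and $a:=Ph\ge0$. Put $t=8q$. The assumption on $m$ gives
$$
rLt^2/m\le q/4,\qquad 8Lt/m\le1. \tag{5}
$$

*The truncation.* Let $D=w'-Tw=(\frac12-Tw)^+$. Since $w\ge0$ and $Pw^2\le L$, for $\lambda\ge0$ we have
$$Pe^{-\lambda w}\le1-\lambda+\lambda^2L/2\le e^{-\lambda+\lambda^2L/2}.$$
Taking $\lambda=t/m$ and using (5) gives $\mathbb Ee^{-t(Tw-1)}\le e^{q/8}$. Hence
$$
\mathbb E(e^{tD}-1)\le\mathbb Ee^{t(1/2-Tw)}\le e^{-4q+q/8}\le2^{-q}. \tag{6}
$$
In particular, $\mathbb Ew'=1+\mathbb ED\le1+\beta$, which is the first claim.

*The fluctuation.* Let $\nu$ be the probability measure $w\,dP$, and let $u=h/w$. Then $\nu u=a$ and $\nu u^q=1$. It follows that $a\le1$, $\nu(u-a)^2\le1-a^2$ and $\nu|u-a|^q\le2^q$.

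For $2\le k\le q$ and real $x$, we have $|x|^k\le8^{k-2}(x^2+8^{2-q}|x|^q)$, as one sees by considering $|x|\le8$ and $|x|>8$. Therefore $g:=h-aw=w(u-a)$ satisfies $Pg=0$ and
$$
P|g|^k\le L^{k-1}\,\nu|u-a|^k\le L(8L)^{k-2}s^2,\qquad s^2:=1-a^2+64\cdot4^{-q}.
$$

Let $Z=Tg=m^{-1}\sum_{l\le rm}g(z_l)$. Expand $\mathbb EZ^k$ by the multinomial theorem. Terms in which some $g(z_l)$ appears to the first power vanish. Bounding the others by absolute moments and using (5),
$$
\sum_{\substack{2\le k\le q\\ k\text{ even}}}\frac{t^k\,\mathbb EZ^k}{k!}
\le\Big\{1+\sum_{k=2}^q\frac{(t/m)^kP|g|^k}{k!}\Big\}^{rm}-1
\le\Big(1+\frac{Lt^2s^2}{m^2}\Big)^{rm}-1\le e^{qs^2/4}-1.
$$
For $x\ge0$, the arithmetic–geometric mean inequality gives $x^k/k!\le x^{k-1}/(k-1)!+x^{k+1}/(k+1)!$. Applying this for odd $k$,
$$
\sum_{k=2}^q\frac{t^k\,\mathbb E|Z|^k}{k!}\le3(e^{qs^2/4}-1). \tag{7}
$$

*Combining the bounds.* Write $Th=aw'+R$, where $R=Z-aD$. Then
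$$
(Th)^q(w')^{1-q}=a^qw'+qa^{q-1}R+\sum_{k=2}^q\binom qka^{q-k}R^k(w')^{1-k},
$$
and $\mathbb ER\le0$. Let $b=\max(a,\frac12)\le1$. For $k\ge2$,
$$
\binom qka^{q-k}\le\frac{b^q(2q)^k}{k!},\qquad (w')^{1-k}\le2^{k-1},\qquad |R|^k\le2^{k-1}(|Z|^k+D^k).
$$
Using (6) and (7), we obtain
$$
\begin{aligned}
\mathbb E\{(Th)^q(w')^{1-q}\}
&\le b^q+\mathbb ED+\frac{b^q}4\sum_{k=2}^q\frac{t^k\,\mathbb E(|Z|^k+D^k)}{k!}\\
&\le b^qe^{qs^2/4}+\mathbb E(e^{tD}-1)\\
&\le\{b\,e^{(1-a^2)/4}\}^q\exp(16q\,4^{-q})+2^{-q}.
\end{aligned}
$$
The quantity in braces is at most one. For $a\ge\frac12$ this follows from $\log a\le(a^2-1)/2$, and for $a<\frac12$ from $e^{1/4}<2$. Finally, $\exp(16q\,4^{-q})\le1+2^{-q}$ for $q\ge10$. The total is at most $1+\beta$. ∎

*Proof of Proposition A.1.* Lemma A.2 cannot simply be iterated, because applying $T$ in one coordinate may destroy the ratio bounds in the others. We instead construct a weight by induction, repairing the ratio bound at each step.

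The claim is that there is a strictly positive function $w$ on $\prod_j\mathbb X^{rm_j}$ such that, for all $h:\mathbb X^J\to\mathbb R$,
$$
\mathbb Ew\le(1+\beta)^J\,\mathbb Ef,\qquad
\mathbb E\{(\mathbf Th)^qw^{1-q}\}\le(1+\beta)^{2J}\,\mathbb E(h^qf^{1-q}). \tag{8}
$$
For $J=0$, take $w=f$.

Let $J\ge1$. Write $\mathbf T'$ for the operator on the first $J-1$ coordinates, and put $A=(1+\beta)^{2(J-1)}$. For each $y\in\mathbb X$, the slice $f_y=f(\cdot,y)$ satisfies the hypotheses with $J-1$ coordinates. Let $w_y$ be the weight supplied for it by induction. Define
$$
\bar v:=\int w_{y'}^{1-q}\,P(dy'),\qquad
\tilde w_y:=\big(w_y^{1-q}+\delta\bar v\big)^{-1/(q-1)},\qquad \delta:=(2\Lambda_J)^{1-q}.
$$
These modified weights have three properties.

(a) *They are no larger.* Clearly $\tilde w_y\le w_y$.

(b) *They nearly preserve the weighted inequality.* Since $f_{y'}\ge f_y/\Lambda_J$ for all $y'$, any function $g$ on $\mathbb X^{J-1}$ satisfies
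$$
\mathbb E\{(\mathbf T'g)^q\,\bar v\}\le A\int\mathbb E(g^qf_{y'}^{1-q})\,P(dy')\le A\Lambda_J^{q-1}\,\mathbb E(g^qf_y^{1-q}).
$$
As $\delta\Lambda_J^{q-1}=\beta$, it follows that
$$
\mathbb E\{(\mathbf T'g)^q\,\tilde w_y^{1-q}\}\le(1+\beta)A\,\mathbb E(g^qf_y^{1-q}).
$$

(c) *They satisfy a pointwise ratio bound in $y$.* On one hand,
$$\tilde w_y\le(\delta\bar v)^{-1/(q-1)}=2\Lambda_J\,\bar v^{-1/(q-1)}.$$
On the other hand, $x\mapsto x^{-1/(q-1)}$ is convex, so Jensen's inequality gives
$$
\int\tilde w_{y'}\,P(dy')\ge\{(1+\delta)\bar v\}^{-1/(q-1)}\ge\tfrac12\,\bar v^{-1/(q-1)}.
$$
Hence $\tilde w_y\le4\Lambda_J\int\tilde w_{y'}\,P(dy')$ everywhere.

Now fix the first $J-1$ arguments, $z$. By (c), Lemma A.2 applies to $y\mapsto\tilde w_y(z)$ with $L=4\Lambda_J$ and $m=m_J$. Let $w(z,\cdot)$ be the weight $w'$ that it produces. By the lemma, (a) and the induction hypothesis,
$$
\mathbb Ew\le(1+\beta)\int\mathbb Ew_y\,P(dy)\le(1+\beta)^J\,\mathbb Ef.
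$$
Given $h$, write $h_y=h(\cdot,y)$. Apply the lemma to the function $y\mapsto(\mathbf T'h_y)(z)$, average over $z$, and use (b):
$$
\mathbb E\{(\mathbf Th)^qw^{1-q}\}
\le(1+\beta)\int\mathbb E\{(\mathbf T'h_y)^q\,\tilde w_y^{1-q}\}\,P(dy)
\le(1+\beta)^2A\,\mathbb E(h^qf^{1-q}).
$$
This proves (8).

Finally, take $h=f$ in (8). By Hölder's inequality,
$$
\mathbb E|\mathbf Tf|\le\big[\mathbb E\{(\mathbf Tf)^qw^{1-q}\}\big]^{1/q}\,(\mathbb Ew)^{1-1/q}\le(1+\beta)^{2J}\,\mathbb Ef.
$$
Since $\mathbb E\,\mathbf Tf=\mathbb Ef$ and $2(\mathbf Tf)^-=|\mathbf Tf|-\mathbf Tf$, the proposition follows. ∎
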